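# Activation Tails and Sparse Optimal Control for Semiautonomous Neural ODEs with Fading Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semiautonomous neural ODE can turn off its own drift through the time variable inside its activation. We ask what $\ell^1$-optimal controls do while this happens. We consider quadratic tracking on $[0,T]$ with bounded controls. The drift decays like $t^{-\gamma}$, the limiting control fields are bracket generating of step $k$ at the target, and the target is reachable at arbitrarily late times. We obtain three results. First, if $\gamma>2$, every optimal control vanishes after a time $o(T)$. Second, if $\gamma<2$, the decay rate selects a Lie bracket depth, namely the largest $j\le k$ with $\gamma<(3j-1)/(2j-1)$. Suppose that $\gamma$ is not one of these thresholds and that the leading drift has a nonzero component in the $j$th bracket layer. Then the control effort on $[T/2,T]$ is asymptotic to a positive constant times $T^{1-2j\gamma/(3j-1)}$, and the deeper layers are left to the drift. Third, under the same conditions and for $j\ge2$, the effort concentrates in recurring bursts. If the selected layer is one-dimensional, the rescaled state in the first $j$ layers converges, up to a phase, to an explicit sawtooth. The proofs use a time rescaling that discards one layer at a time, followed by a blow-up to an impulse control problem.

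## 1. Introduction

A neural ordinary differential equation [1] replaces the layers of a residual network by the flow of $\dot x=f_\Theta(x,t)$. In the semiautonomous version (SA-NODE) of Li, Liu, Liverani and Zuazua [2], the weights are constant and

$$f_\Theta(x,t)=\sum_{n=1}^{n_0}W_n\circ\sigma(A_n^1x+A_n^2t+B_n).\tag{1.1}$$

Jha and George [3] consider the control-affine system

$$\dot y=f_\Theta(y,t)+G_\Phi(y,t)u,\qquad y(0)=y_0,\tag{1.2}$$

in which both coefficients are such networks and the control carries an $\ell^1$ penalty. They announce an exponential turnpike and *one-sided sparsity*: the optimal control has full amplitude until a time $T^*$ and is zero afterwards. Esteve-Yagüe and Geshkovski [4] proved one-sided sparsity for driftless systems, where a control can be moved earlier in time without changing the path of the state.

The architecture (1.1) contains systems that are very close to driftless. If $\sigma(-\infty)=0$ and the time weights $A^2_n$ are negative, the drift fades at the rate of the tail of $\sigma$. This rate is exponential for the logistic function and $1/t$ for $\arctan+\pi/2$. This suggests a question.

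> How fast must the drift fade for the optimal control to switch off, and what does the control do when the drift fades more slowly?

**Contributions.** Let the drift decay like $t^{-\gamma}$. Assume that the limiting control fields are bracket generating of step $k$ at the target, and that the target is reachable at arbitrarily late times. The answer is governed by the thresholds

$$\gamma_i=\frac{3i-1}{2i-1}:\qquad 2>\frac53>\frac85>\frac{11}7>\cdots\to\frac32 .$$

- *Switch-off.* For $\gamma>2$, optimal controls are exactly zero after a time $o(T)$.
- *Depth selection.* Let $\gamma<2$ differ from $\gamma_2,\dots,\gamma_k$, and let $j\le k$ be the largest index with $\gamma<\gamma_j$. If the leading drift has a component in the $j$th bracket layer, the control is still used at times $T-o(T)$. It regulates the first $j$ layers and abandons the others. We determine its effort up to a factor $1+o(1)$.
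- *A sawtooth turnpike.* If moreover $j\ge2$, the effort concentrates in bursts. When the $j$th layer is one-dimensional, we determine their size and spacing.

A heuristic count explains the thresholds. A manoeuvre of effort $r$ moves the $j$th layer by about $r^j$, and the drift undoes this in time $r^jt^\gamma$. The cost per unit time is therefore about $r^{2j}+r^{1-j}t^{-\gamma}$, which is least for $r\approx t^{-\gamma/(3j-1)}$. The waiting time is then $t^{\gamma/\gamma_j}$, and this is much shorter than $t$ exactly when $\gamma<\gamma_j$.

Two difficulties stand between this count and a proof. For $\gamma>3/2$ the total cost is bounded, so its leading order says nothing about late times. Also, when $j<k$, the abandoned layers can carry much more cost than the regulated ones, and every burst disturbs them.

### 1.1. Related literature

Turnpike theory is surveyed in [5]. The closest sparsity theorem is that of [4], and Lemma 4.5 below uses a perturbed form of its time rescaling. Switch-off and turnpike results for $L^1$ costs and autonomous dynamics appear in [6, 7, 8, 9]. Long-time approximation by SA-NODEs is studied in [10]. The available version of [3] does not list its hypotheses, so we use the cost and constraint of [4]. Our results show that, for this cost, hypotheses giving one-sided sparsity must exclude the systems of Theorem 3.2.

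The closest geometric result is due to Jean and Prandi [11, Corollary 1.4]. For an autonomous drift in the $j$th layer of an equiregular structure, they show that remaining in a sub-Riemannian ball of radius $r$ for a fixed time takes effort of order $r^{1-j}$. Exact constants for related motion planning problems are given in [12]. In these works the precision is prescribed and the depth is fixed by the geometry. Here the optimiser chooses both, and we describe the minimisers themselves. We know of no earlier occurrence of the thresholds $\gamma_i$ or of the selection of a depth by a decay rate.

Our limit problem is a variant of Harris's lot-size model [13]. Reducing a tracking problem to a local time-average problem with frozen coefficients is the approach of [14] in a stochastic setting. Sawtooth limits with slowly varying period occur in [15].

**Organisation.** The control problem and its limit are formulated in Section 2. The theorems are stated in Section 3 and proved in Section 4. Section 5 works out a family of networks.

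## 2. Framework and optimal control formulation

### 2.1. The control problem

Write $f=f_\Theta$ and $G=G_\Phi$, with $y\in\mathbb R^d$ and $u\in\mathbb R^m$. We assume that $f$, $G$ and their $y$-derivatives are continuous, and that these derivatives are bounded. Fix $M,\lambda>0$ and $y_0$. A control is *admissible* if $|u(t)|_1\le M$ almost everywhere. The target is the origin, and

$$V_T=\min_{u\text{ admissible}}\int_0^T\big(|y|^2+\lambda|u|_1\big)\,dt\quad\text{subject to (1.2)}.\tag{2.1}$$

Minimisers exist by the direct method, and $(y_T,u_T)$ denotes any of them. The *effort* of a control on $[t,t']$ is $F(u;t,t')=\int_t^{t'}|u|_1$. The *switch-off time* $T^*$ is the least time after which $u_T=0$ almost everywhere.

The following assumptions hold throughout.

**(A1)** There are $\gamma>0$, $v\in\mathbb R^d$ and a smooth matrix field $G_\infty=(g_1,\dots,g_m)$ such that $t^\gamma f(0,t)\to v$ as $t\to\infty$, and
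$$|f(y,t)|+|D_yf(y,t)|+|G(y,t)-G_\infty(y)|\le Ct^{-\gamma}\qquad(|y|\le1,\ t\ge1).$$

**(A2)** Let $H_i$ be the span at $0$ of the Lie brackets of $g_1,\dots,g_m$ of length at most $i$, with $H_0=\{0\}$. Then $H_k=\mathbb R^d$ for some $k$, which we take minimal.

**(A3)** Admissible controls steer $y_0$ to $0$ at arbitrarily large times.

The $i$th *layer* is $E_i=H_i\cap H_{i-1}^\perp$. We write $\pi_i$ and $P_i$ for the orthogonal projections onto $E_i$ and $H_i$, and put $Q_i=I-P_i$. The *driftless system* is
$$\dot z=G_\infty(z)u.\tag{2.2}$$

**Remark 2.1.** Let $\sigma$ be smooth, with finite limits at $\pm\infty$ and $|\sigma(s)-\sigma(\pm\infty)|+|\sigma'(s)|=O(|s|^{-\gamma})$ there. Suppose that $\sigma(s)\sim|s|^{-\gamma}$ as $s\to-\infty$. If all time weights of the drift network are negative, then (A1) holds with $v=\sum_nW_n\circ|A_n^2|^{-\gamma}$, the power being componentwise. The field $G_\infty$ keeps the neurons of $G_\Phi$ with zero time weight and replaces the others by their limits. For the logistic activation, (A1) holds with every $\gamma$ and $v=0$.

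### 2.2. The limit problem

For $\gamma<2$ define
$$j=\max\{i\le k:\gamma<\gamma_i\},\qquad\alpha=\frac{2j}{3j-1},\qquad w=\pi_jv.$$
Theorems 3.2 and 3.3 require one more assumption.

**(A4)** $\gamma<2$, $\gamma\notin\{\gamma_2,\dots,\gamma_k\}$, and $w\ne0$.

For $b\in H_j$, let $D(b)$ be the infimum of the efforts of controls steering (2.2) from $0$ to $\{P_jz=b\}$. By Lemma 4.3 the limit
$$N(\xi)=\lim_{r\downarrow0}r^{-1}D(r^j\xi),\qquad\xi\in E_j,$$
exists and is comparable to $|\xi|^{1/j}$.

A *path* is a right-continuous $E_j$-valued function $\xi$ with left limits for which
$$\mathcal V(\xi;a,b)=\sup_{a=s_0<\dots<s_p=b}\ \sum_{l=1}^pN\big(\xi(s_l)-\xi(s_{l-1})-(s_l-s_{l-1})w\big)$$
is finite on compact intervals. Its jumps are $[\xi](s)=\xi(s)-\xi(s-)$. Set
$$\mathcal J(\xi;a,b)=\int_a^b|\xi|^2ds+\lambda\mathcal V(\xi;a,b),\qquad\mathcal E(L)=\inf_\xi\mathcal J(\xi;0,L),\qquad\Lambda=\lim_{L\to\infty}\frac{\mathcal E(L)}L .$$
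Under (A4), this limit exists and $0<\Lambda<\infty$ (Lemma 4.7).

## 3. Main results

**Theorem 3.1 (Switch-off).** *Assume (A1)–(A3) with $\gamma>2$. For every $\theta\in(0,1)$ and all sufficiently large $T$, every optimal control vanishes almost everywhere on $[\theta T,T]$. That is, $T^*/T\to0$.*

**Theorem 3.2 (Depth selection).** *Assume (A1)–(A4), and fix $0<a<b\le1$. The following hold as $T\to\infty$.*

*(i) The effort and the tracking error in the first $j$ layers satisfy*
$$\lambda\int_{aT}^{bT}|u_T|_1\,dt=\big(\alpha\Lambda+o(1)\big)\int_{aT}^{bT}t^{-\alpha\gamma}dt,$$
$$\int_{aT}^{bT}|P_jy_T|^2dt=\big((1-\alpha)\Lambda+o(1)\big)\int_{aT}^{bT}t^{-\alpha\gamma}dt.$$
*In particular $T^*/T\to1$, and no optimal control is one-sided for large $T$. If $j=1$, then $\Lambda=\lambda N(w)$.*

*(ii) If $j<k$, there are solutions $\bar y_T$ of $\dot{\bar y}=f(\bar y,t)$ on $[aT,T]$ such that*
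$$\frac1T\int_{aT}^T|Q_j(y_T-\bar y_T)|\,dt=o(T^{1-\gamma}).$$

*(iii) If $\gamma<(3k-1)/(2k)$, then $j=k$ and $V_T\sim\Lambda T^{1-\alpha\gamma}/(1-\alpha\gamma)$.*

The drift moves the state by about $T^{1-\gamma}$ during $[aT,T]$. Part (ii) thus says that, in the mean, the control has a negligible effect on the deeper layers.

To describe the local shape, put
$$r(t)=t^{-\gamma/(3j-1)},\qquad\tau(t)=r(t)^{1-2j}=t^{\gamma/\gamma_j}.$$
Take $T_n\to\infty$ and times $t_n$ with $t_n/T_n$ in a compact subset of $(0,1)$. With $r=r(t_n)$ and $\tau=\tau(t_n)$, define
$$Y_n(s)=r^{-j}P_jy_{T_n}(t_n+\tau s),\qquad\nu_n=r^{-1}\tau\,|u_{T_n}(t_n+\tau s)|_1\,ds.\tag{3.1}$$

**Theorem 3.3 (Bursts and the sawtooth turnpike).** *Assume (A1)–(A4) and $j\ge2$. Along a subsequence, there is a bounded path $\xi$ on $\mathbb R$ such that*
$$Y_n\to\xi\ \text{ in }L^2_{\rm loc}(\mathbb R),\qquad\nu_n\rightharpoonup\sum_sN([\xi](s))\,\delta_s\ \text{ as Radon measures}.$$
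*There are $L_0,c>0$ such that every interval of length $L_0$ contains a jump of $\xi$ of size at least $c$.*

*If $\dim E_j=1$, put $\kappa=N(w/|w|)$ and*
$$h=\Big(\frac{6(j-1)}j\,\lambda\kappa|w|\Big)^{j/(3j-1)}.$$
*Then $\Lambda=\frac{3j-1}{12(j-1)}h^2$, and for some $s_0$,*
$$\xi(s)=h\Big(\Big\{\frac{|w|(s-s_0)}h\Big\}-\frac12\Big)\frac w{|w|},$$
*where $\{\cdot\}$ denotes the fractional part.*

In the last case, the bursts near time $t$ have effort $\kappa h^{1/j}r(t)$ and are $h\tau(t)/|w|$ apart, to leading order.

**Remark 3.1.** In Theorem 3.1, $T^*$ need not be bounded. Take $\dot y=\sigma(-t)+u$ on $\mathbb R$, with $y_0=0$ and $0<\sigma\le M$ as in Remark 2.1. Use $u=-\sigma(-t)$ until a time $t_*$ and $u=0$ afterwards, where $t_*$ is chosen so that $2\int_{t_*}^Ty\,dt=\lambda$. This control satisfies the maximum principle and is optimal by convexity. Here $T^*=t_*$ has order $T^{1/(\gamma-1)}$.

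**Remark 3.2.** We do not treat the threshold values of $\gamma$, or $w=0$ when $\gamma<2$. We do not classify the limit paths when $\dim E_j\ge2$. Theorem 3.3 allows a control of negligible effort between the bursts.

## 4. Proofs

Below, $\theta\in(0,1)$ is arbitrary, and constants may depend on $\theta$ and on the data. The symbols $O$ and $o$ refer to $T\to\infty$, uniformly over optimal controls. A statement proved for every $\theta$ is freely used with a smaller $\theta$.

### 4.1. Local tools

We use three standard facts about (2.2); see [16] and [17, Chapters 1–2]. There is a smooth system of privileged coordinates $\chi(y)=y+O(|y|^2)$ near $0$. Write $\chi_l=\pi_l\chi$ and $S_r=\sum_lr^l\pi_l$.

**(B1)** *Ball–box theorem.* A trajectory from $0$ with small effort $F$ satisfies $|\chi_l(z)|\le CF^l$. Conversely, each $z$ near $0$ can be reached from $0$ with effort at most $C\sum_l|\chi_l(z)|^{1/l}$.

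**(B2)** *Nilpotent approximation.* As $r\to0$, the fields $r(S_{1/r}\circ\chi)_*g_p$ converge in $C^1_{\rm loc}$ to fields $\hat g_p$. The component $\pi_l\hat g_p$ is a polynomial, homogeneous of degree $l-1$ under $S_r$. In particular, $|D\chi_l(z)G_\infty(z)|\le CF^{l-1}$ along the trajectories in (B1).

**(B3)** *Commutator controls.* For each $i$ there is a continuous map $\eta\mapsto u_\eta$ from a neighbourhood of $0$ in $H_i$ to $L^\infty(0,1)$, with $\|u_\eta\|_\infty\le C|\eta|^{1/i}$, such that $u_\eta$ steers $0$ to $\eta+O(|\eta|^{1+1/i})$. It is obtained by concatenating the commutator flows of brackets whose values form a basis of $H_i$.

Since $D\chi(0)=I$, points $y,y'$ near $0$ satisfy
$$|y-y'|\le C\big(|P_i(y-y')|+|Q_i(\chi(y)-\chi(y'))|\big).\tag{4.1}$$

**Lemma 4.1.** *Let $y$ be a controlled trajectory on $[t,t']$, $t\ge1$, with effort $F$. Let $\bar y$ be the uncontrolled trajectory with $\bar y(t)=y(t)$. Let $z$ solve (2.2) with the same control as $y$ and with $z(t)=0$. Put $q=|y(t)|+t^{-\gamma}(1+t'-t)$. If $F+q$ is small enough, then $|\bar y|\le Cq$ and $|z|\le CF$ on $[t,t']$, and*
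$$|y-\bar y-z|+|\chi(y)-\chi(\bar y)-\chi(z)|\le CqF,\tag{4.2}$$
$$|\chi_l(y)-\chi_l(\bar y)|\le CF(F^{l-1}+q).\tag{4.3}$$

*Proof.* While the trajectories stay in a fixed small ball, the bounds on $\bar y$ and $z$ are immediate. The difference $e=y-\bar y-z$ vanishes at $t$ and satisfies
$$|\dot e|\le Ct^{-\gamma}(|e|+F)+C(|e|+q)|u|_1.$$
Gronwall's inequality gives $|e|\le CqF$, which also keeps the trajectories in the ball. The bounds in (A1) survive the change of variables $\chi$, so the same argument completes (4.2). Then (B1) gives (4.3). ∎

**Lemma 4.2 (Exact steering).** *There is $c_0>0$ with the following property. Let $0<\rho\le c_0$, $a\in\mathbb R^d$ and $b\in H_i$, with*
$$|a|\le c_0\rho^{i-1},\qquad|b-P_ia|+t^{-\gamma}\le c_0\rho^i.$$
*Then an admissible control with $\|u\|_\infty\le C\rho$ leads from $y(t)=a$ to a state with $P_iy(t+1)=b$.*

*Proof.* Apply $u_\eta$ with $|\eta|\le\rho^i$. By (B3) and (4.2), $P_iy(t+1)=P_ia+\eta+e(\eta)$, where $e$ is continuous and
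$$|e(\eta)|\le C(\rho^{i+1}+|a|\rho+t^{-\gamma})\le Cc_0\rho^i.$$
For small $c_0$, the map $\eta\mapsto b-P_ia-e(\eta)$ sends the ball $|\eta|\le\rho^i$ of $H_i$ into itself. Brouwer's theorem gives a fixed point. ∎

Both lemmas also hold for (2.2), with $t^{-\gamma}$ replaced by $0$.

**Lemma 4.3.** *The limit $N$ exists. It is continuous, even, subadditive, positively homogeneous of degree $1/j$, and comparable to $|\cdot|^{1/j}$. If $\xi_r\to\xi$ in $H_j$ as $r\to0$, then $r^{-1}D(r^j\xi_r)\to N(\pi_j\xi)$.*

*Proof.* For $\xi\in E_j$, let $\hat N(\xi)$ be the infimum of the efforts that steer $\dot x=\sum u_p\hat g_p(x)$ from $0$ to $\{P_jx=\xi\}$. We prove the last assertion with $\hat N$ in place of $N$.

By Lemma 4.2, $D(r^j\xi_r)=O(r)$. Take almost minimising controls $ru_r$, parametrised on $[0,1]$ with constant norm. By (B1) and (4.1), their endpoints $z_r$ are $O(r^j)$. Hence $P_jS_{1/r}\chi(z_r)\to\pi_j\xi$. By (B2), every weak-$*$ limit of $u_r$ steers the nilpotent system to $\{P_jx=\pi_j\xi\}$. This gives $\liminf r^{-1}D(r^j\xi_r)\ge\hat N(\pi_j\xi)$.

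Conversely, let $u$ steer the nilpotent system to that set. Then $ru$ steers (2.2) to a point $p_r$ with $P_jS_{1/r}\chi(p_r)\to\pi_j\xi$. By (B1), a control of effort $o(r)$ steers $0$ to $\chi^{-1}(P_{j-1}\chi(p_r))$. By (4.2), the same control steers
$$\chi^{-1}(Q_{j-1}\chi(p_r))=r^j\pi_j\xi+o(r^j)$$
to $p_r+o(r^j)$. Its reversal therefore takes $p_r$ to $r^j\pi_j\xi+o(r^j)$. Next, (B3) with $i=j-1$ and $\eta=r^jP_{j-1}\xi$ leads to $r^j\xi+o(r^j)$ with effort $o(r)$. These two corrections are omitted if $j=1$. Finally, Lemma 4.2 reaches $\{P_jz=r^j\xi_r\}$ with effort $o(r)$. This proves the upper bound, so $N=\hat N$.

In the nilpotent system, the derivative of $P_jx$ depends only on $P_{j-1}x$ and $u$. Concatenation and reversal of controls thus give subadditivity and evenness, and dilation gives homogeneity. The two-sided bound follows from (B1) and Lemma 4.2. Together with subadditivity, it gives continuity. ∎

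### 4.2. Descent through the layers

Define the truncated costs and the scales
$$J_i(u;t,t')=\int_t^{t'}\big(|P_iy|^2+\lambda|u|_1\big),\qquad r_i=T^{-\min(\gamma,\gamma_i)/(3i-1)}.$$
Thus $J_k$ is the true cost. We have
$$T^{-\gamma}\le r_i^{3i-1},\qquad T^{-1/(2i-1)}\le r_i\le Tr_i^{2i},\qquad T^{-1/2}=o(r_i^{i-1}),\tag{4.4}$$
and the two middle inequalities are equalities when $\gamma\ge\gamma_i$.

Call a level $i\le k$ *relevant* if $i=k$ or $\gamma>\gamma_{i+1}$. At a relevant level $i<k$,
$$T^{1-\gamma}\le T^{-1/2},\qquad Tr_i^{2i}=o(T^{-1/(2i)}).\tag{4.5}$$
The first bound holds because $\gamma>3/2$. The second holds because
$$\frac{2i\,\gamma_{i+1}}{3i-1}-1=\frac{3i+1}{(3i-1)(2i+1)}>\frac1{2i}.$$

**Lemma 4.4 (A reference control).** *Let $i$ be relevant, $[t,t']\subset[\theta T,T]$, $a\in\mathbb R^d$ and $b\in H_i$. If $i=k$, assume $|a|,|b|\le c_1$ for a small constant $c_1$. If $i<k$, assume $|a|,|b|=O(T^{-1/2})$. For large $T$, there is an admissible $\tilde u$ with $\tilde y(t)=a$ and*
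$$J_i(\tilde u;t,t')\le C\big(|P_ia|^{1/i}+|b|^{1/i}+r_i+(t'-t)r_i^{2i}\big).\tag{4.6}$$
*If $t'-t\ge2$, we may also require $P_i\tilde y(t')=b$.*

*Proof.* If $t'-t<2$, use the zero control. Otherwise write $r=r_i$. Steer $P_i\tilde y$ to $0$ on $[t,t+1]$ by Lemma 4.2, with $\rho=C(|P_ia|^{1/i}+r)$.

Split the remaining time into at most $1+(t'-t)r^{2i-1}$ intervals with lengths in $[1,2r^{1-2i}]$. On each interval, use the zero control until the last unit of time. By (4.4), $|P_i\tilde y|\le Cr^i$ meanwhile. Then return $P_i\tilde y$ to $0$ by Lemma 4.2 with $\rho=Cr$. On the last interval steer to $b$ instead, with $\rho=C(|b|^{1/i}+r)$. Each steering step costs $O(\rho)$, which gives (4.6).

It remains to check the condition $|\tilde y|\le c_0\rho^{i-1}$ at the start of each steering step. This is clear for $i=k$. For $i<k$, the effort spent so far is $O(T^{-1/(2i)})$ by (4.5). Then (4.3) and (4.1) give $|\tilde y|\le C|P_i\tilde y|+O(T^{-1/2})$, and the condition follows from (4.4). ∎

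A *competitor at level $i$* is an admissible control $\tilde u$ on an interval $[t,t']\subset[\theta T,T]$, with $\tilde y(t)=y_T(t)$, such that either $t'=T$ or $P_i\tilde y(t')=P_iy_T(t')$. For $i<k$ we also require
$$|y_T(t)|=O(T^{-1/2}),\qquad J_i(\tilde u;t,t')=O(T^{-1/(2i)}).$$
The controls of Lemma 4.4 satisfy the last bound, by (4.4) and (4.5).

We say that $(\mathrm M_i)$ holds if the following are true for every $\theta$.

- **(a)** $|y_T|\le C(|P_iy_T|+T^{-1/2})$ on $[\theta T,T]$.
- **(b)** $J_i(u_T;t,t')\le(1+o(1))J_i(\tilde u;t,t')$ for competitors at level $i$, uniformly when the constants in their definition are fixed.
- **(c)** If $i<k$, then $J_i(u_T;\theta T,T)=O(T^{-1/(2i)})$.

Property $(\mathrm M_k)$ holds by optimality. The next two lemmas pass from each relevant level to the next.

**Lemma 4.5.** *Let $i$ be relevant and assume $(\mathrm M_i)$. Then, for every $\theta$,*
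$$J_i(u_T;\theta T,T)=O(Tr_i^{2i}).\tag{4.7}$$
*If also $\gamma>\gamma_i$, then*
$$F(u_T;\theta T,T)=o(r_i).\tag{4.8}$$

*Proof.* Write $r=r_i$, $P=P_i$, $y=y_T$ and $R(t)=J_i(u_T;t,T)$.

*Step 1: the cost bound.* We claim that
$$R(t)\le C_1\big(|Py(t)|^{1/i}+Tr^{2i}\big)\qquad(\theta T/2\le t\le T).\tag{4.9}$$
Let $i<k$. If $|Py(t)|\le T^{-1/2}$, the claim follows from (a), (b) and Lemma 4.4. Otherwise it follows from (c).

Let $i=k$. If $|y(t)|\le c_1$, use Lemma 4.4. For the other times, note that $V_T=o(T)$. Indeed, by (A3) we can reach $0$ at a late time, and by Lemma 4.2 we can then return to $0$ after each unit of time at cost $O(t^{-\gamma/k})$. Hence $|y(t_0)|\le c_1$ for some $t_0\in[\theta T/4,\theta T/2]$. Thus $R(t)\le R(t_0)\le C(1+Tr^{2k})$, which gives (4.9) when $|y(t)|>c_1$.

As long as $R\ge2C_1Tr^{2i}$, (4.9) yields $-R'\ge|Py|^2\ge(R/2C_1)^{2i}$. Since $R$ is nonincreasing, integration over $[\theta T/2,\theta T]$ gives
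$$R(\theta T)\le C\max\big(Tr^{2i},T^{-1/(2i-1)}\big).$$
By (4.4), this is (4.7).

*Step 2: time rescaling.* Let $\gamma>\gamma_i$. Then $Tr^{2i}=r$, and $\varepsilon:=T^{1-\gamma}=o(r^i)$. By (4.7), choose $t_1\in[\theta T/4,\theta T/2]$ with $|Py(t_1)|=O(r^i)$. By (a) and Lemma 4.1, $y\to0$ uniformly on $[t_1,T]$. Let $\beta=O(r^i)$ be the minimum of $|Py|$ on this interval, attained at $t_2$. Put
$$\varphi(t)=t_1+M^{-1}F(u_T;t_1,t),\qquad0\le\varphi'\le1.$$

We can write $\int_{t_1}^tu_T=U(\varphi(t))$, where $U$ is $M$-Lipschitz for the norm $|\cdot|_1$. Let $\tilde u=U'$ on $[t_1,\varphi(t_2)]$ and $\tilde u=0$ afterwards. Up to the times $t_2$ and $\varphi(t_2)$, the two controls trace the same driftless curve from $y(t_1)$. By Gronwall's inequality, each true trajectory stays within $C\varepsilon$ of its driftless counterpart. Hence $|\tilde y\circ\varphi-y|\le C\varepsilon$ on $[t_1,t_2]$, and $|P\tilde y|\le\beta+C\varepsilon$ on $[\varphi(t_2),T]$. Since $\varepsilon r+T\varepsilon(\beta+\varepsilon)=o(r)$,
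$$J_i(\tilde u;t_1,T)\le\beta^2(T-t_1)+\int_{t_1}^{t_2}(|Py|^2-\beta^2)\varphi'\,dt+\lambda F(u_T;t_1,t_2)+o(r).$$
The right side is $O(r)$, so $\tilde u$ is a competitor. Property (b) gives
$$\int_{t_1}^T(|Py|^2-\beta^2)(1-\varphi')\,dt=o(r).$$

The integrand is nonnegative and $\int\varphi'=O(r)$. So some $t_3\in[\theta T/2,\theta T]$ has $|Py(t_3)|^2\le\beta^2+o(r^{2i})$. The zero control on $[t_3,T]$ is then a competitor of cost at most $\beta^2(T-t_3)+o(r)$. On the other hand,
$$R(t_3)\ge\beta^2(T-t_3)+\lambda F(u_T;t_3,T).$$
A second use of (b) proves (4.8). ∎

**Lemma 4.6 (Discarding a layer).** *Property $(\mathrm M_i)$ holds at every relevant level.*

*Proof.* We use downward induction. Let $i<k$ be relevant, and put $\rho=r_{i+1}=T^{-1/(2i+1)}$ and $y=y_T$. Lemma 4.5 at levels $k$ and $i+1$ gives, for every $\theta$,
$$J_k(u_T;\theta T,T)=o(1),\qquad J_{i+1}(u_T;\theta T,T)=O(\rho),\qquad F(u_T;\theta T,T)=o(\rho).\tag{4.10}$$

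Choose $t_1\in[\theta T/2,\theta T]$ with $|y(t_1)|\le T^{-1/2}$. Lemma 4.1 applies on $[t_1,T]$ with $q=O(T^{-1/2})$, and shows that $y\to0$ uniformly there. Since $\rho^{i+1}\le T^{-1/2}$, (4.3) gives $Q_i\chi(y)=O(T^{-1/2})$. Now (4.1) proves (a).

Let $\tilde u$ be a competitor at level $i$ on $[t,t']$. Let $F$ be the sum of the efforts of $u_T$ and $\tilde u$ on this interval, so that $F=o(\rho)$. Write $\|\cdot\|$ for the norm of $L^2(t,t')$. Both trajectories can be compared with the same $\bar y$ in Lemma 4.1. This gives $|y-\tilde y|\le CF$ and
$$|\chi_l(y)-\chi_l(\tilde y)|\le CF(F^{l-1}+T^{-1/2}).\tag{4.11}$$
Put $e_l=\|\chi_l(y)-\chi_l(\tilde y)\|$. The function $|\pi_ly|^2-|\chi_l(y)|^2$ has gradient $O(|y|^2)$. Therefore
$$\Big|\|\pi_ly\|^2-\|\pi_l\tilde y\|^2\Big|\le2e_l\|\chi_l(y)\|+e_l^2+CF\big(\|y\|^2+\|\tilde y\|^2\big).\tag{4.12}$$

We show that the right side is $o(F)$ for every $l>i$.

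- For $l\ge i+2$, (4.11) and $\rho^{i+1}\le T^{-1/2}$ give $e_l=O(F)$. Also $\|\chi_l(y)\|=o(1)$ by (4.10).
- For $l=i+1$, the identity $T^{1/2}\rho^i=\rho^{-1/2}$ gives $e_l=o(F\rho^{-1/2})$. By (a), $|\chi_{i+1}(y)|\le C(|P_{i+1}y|+T^{-1})$. Hence $\|\chi_{i+1}(y)\|=O(\rho^{1/2})$ by (4.10).
- For the last term, $\|y\|=o(1)$. By (4.1), $\|\tilde y\|\le C(\|P_i\tilde y\|+\|y\|+\sum_{l>i}e_l)=o(1)$.

Summing (4.12) over $l>i$, we obtain on $[t,t']$
$$J_k(\tilde u)-J_k(u_T)=J_i(\tilde u)-J_i(u_T)+o(F).\tag{4.13}$$

If $t'=T$, the left side is nonnegative. Since $\lambda F\le J_i(\tilde u)+J_i(u_T)$, property (b) follows in this case. Applying it to the reference control on $[t_1,T]$ proves (c).

Now let $t'<T$. By (c), $F=O(T^{-1/(2i)})$. So (4.11), (4.1) and the terminal condition give $|\tilde y(t')-y(t')|\le CFT^{-1/2}$. Continue $\tilde u$ by $u_T$ on $[t',T]$. The integrals of $|u_T|_1$ and of $t^{-\gamma}$ over that interval are bounded, so Gronwall's inequality preserves the estimate up to a constant. The cost on $[t',T]$ therefore changes by at most
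$$CF\,\|y\|_{L^2(t',T)}+CF^2=o(F).$$
Optimality and (4.13) again give (b). ∎

### 4.3. Proof of Theorem 3.1

For $\gamma>2$ every level is relevant. We work on $[\theta T/4,T]$. By (4.8) at level $1$, the effort there is $o(1/T)$. By (4.7) at level $k$, $\int|y_T|^2=o(1)$. Since also $T^{1-\gamma}=o(1/T)$, the oscillation of $y_T$ is $o(1/T)$ and $\sup|y_T|=o(T^{-1/2})$.

The endpoint is free, so the maximum principle holds in normal form:
$$-\dot p=2y_T+\big(D_y(f+Gu_T)\big)^{\!\top}p,\qquad p(T)=0.$$
Put $\phi=G(y_T,t)^\top p$. Almost everywhere, $u_T=0$ where $|\phi|_\infty<\lambda$, and $|u_T|_1=M$ where $|\phi|_\infty>\lambda$.

The matrix in the adjoint equation has $L^1$ norm $o(1/T)$. Hence, uniformly in $t$, $p=o(T^{1/2})$ and $p(t)=2(T-t)y_T(T)+o(1)$. Since $G(y_T,t)=G_\infty(0)+o(T^{-1/2})$,
$$\phi(t)=2(T-t)\,G_\infty(0)^\top y_T(T)+o(1).$$
The effort tends to zero, so $|\phi|_\infty\le\lambda$ at some time in $[\theta T/4,\theta T/2]$. For $t\ge\theta T$ and large $T$, it follows that
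$$|\phi(t)|_\infty\le\frac{1-\theta}{1-\theta/2}\,\lambda+o(1)<\lambda.\qquad∎$$

### 4.4. Blow-up at the selected depth

From now on assume (A4). Level $j$ is then relevant, so $(\mathrm M_j)$ holds.

**Lemma 4.7.** *The limit $\Lambda$ exists, lies in $(0,\infty)$, and depends on the penalty as $\Lambda(\lambda)=\Lambda(1)\lambda^\alpha$. If $j\ge2$, every path satisfies*
$$\xi(b)-\xi(a)=(b-a)w+\sum_{a<s\le b}[\xi](s),\qquad\mathcal V(\xi;a,b)=\sum_{a<s\le b}N([\xi](s)).\tag{4.14}$$

*Proof.* Since $N$ is subadditive, $\mathcal V$ is additive over adjacent intervals. Thus $\mathcal E$ is nonnegative and superadditive. Resetting $\xi$ to $0$ at integer times gives $\mathcal E(L)\le C(L+1)$. By Fekete's lemma, the limit exists and equals $\sup_L\mathcal E(L)/L<\infty$.

If $\mathcal V(\xi;0,1)$ is small, then $\xi$ is uniformly close to $\xi(0)+sw$. The square of this function has integral at least $|w|^2/12$. Hence $\mathcal E(1)>0$.

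Replacing $\xi(s)$ by $c\,\xi(s/c)$ multiplies lengths by $c$, the integral by $c^3$, and $\mathcal V$ by $c^{1/j}$. So $\Lambda(c^{3-1/j}\lambda)=c^2\Lambda(\lambda)$, which is the stated law.

Finally, $\sum N([\xi])\le\mathcal V$, so the jumps are absolutely summable. Subtract them and $sw$ from $\xi$. The remainder is continuous, and the sums of $|\text{increment}|^{1/j}$ over partitions are bounded. For $j\ge2$, refining the partition shows that it is constant. This is the first identity in (4.14), and subadditivity gives the second. ∎

**Proposition 4.8.** *For $[t,t']\subset[\theta T,T]$,*
$$J_j(u_T;t,t')\le C\big(r_j+(t'-t)r_j^{2j}\big),\tag{4.15}$$
*and $y_T\to0$ uniformly on $[\theta T,T]$.*

*Along a subsequence, the objects (3.1) satisfy $Y_n\to\xi$ in $L^2_{\rm loc}$ and $\nu_n\rightharpoonup\nu$. Here $\xi$ is a path and $\nu((a,b])=\mathcal V(\xi;a,b)$. Moreover $|\xi|\le C$ and $\mathcal J(\xi;a,a+1)\le C$, with $C$ uniform over sequences with $t_n\ge\theta T_n$. For every path $\tilde\xi$ on $[a,b]$,*
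$$\mathcal J(\xi;a,b)\le\mathcal J(\tilde\xi;a,b)+\lambda N(\tilde\xi(a)-\xi(a))+\lambda N(\xi(b)-\tilde\xi(b)).\tag{4.16}$$

*Proof.* Write $P=P_j$.

*Step 1: local bounds.* Call $t$ *good* if $|Py_T(t)|\le Kr_j^j$. For large $K$, (4.7) provides a good time in $[\theta T/2,\theta T]$. Let $(t,t')$ be a later maximal open interval without good times, of length at least $2$. Then $t$ is good, and $t'$ is good or equals $T$. Lemma 4.4 and $(\mathrm M_j)$ give
$$K^2r_j^{2j}(t'-t)\le C\big(K^{1/j}r_j+r_j^{2j}(t'-t)\big),$$
with $C$ independent of $K$ once $T$ is large. Fix $K$ so large that this forces $t'-t\le r_j^{1-2j}$. Any interval can now be enlarged by $O(r_j^{1-2j})$ so that it has length at least $2$, starts at a good time, and ends at a good time or at $T$. The same comparison then gives (4.15). Lemma 4.1, applied from the preceding good time, gives $y_T\to0$ uniformly.

*Step 2: compactness.* Write $r=r(t_n)$, which is comparable to $r_j$, and $\tau=\tau(t_n)$. We have
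$$\tau t_n^{-\gamma}=r^j,\qquad\tau=o(T),\qquad T^{-1}=o(r^j).$$
The measure $\mu_n=|Y_n|^2ds+\lambda\nu_n$ is the cost $J_j/r$ in rescaled time. By (4.15), we may assume that $\mu_n\rightharpoonup\mu$ and $\nu_n\rightharpoonup\nu$.

Apply Lemma 4.1 on an interval of length $O(\tau)$ that starts at a time where $Py_T=O(r^j)$. By (a) and (4.4),
$$F=O(r),\qquad q=O(r^j+T^{-1/2})=o(r^{j-1}),\qquad q^2=o(r^j).\tag{4.17}$$
Starting from good times, (4.3) gives $\chi_j(y_T)=O(r^j)$. Since $|y_T-z|\le Cq$, (B2) gives
$$\Big|\frac d{dt}\chi_j(y_T)\Big|\le C\big(T^{-\gamma}+r^{j-1}|u_T|_1\big).$$
So the functions $\zeta_n(s)=r^{-j}\chi_j(y_T(t_n+\tau s))$ are uniformly bounded and have uniformly bounded variation on compact intervals. By Helly's theorem, a subsequence converges pointwise. Let $\xi$ be the right-continuous version of the limit. By (a),
$$|\zeta_n-\pi_jY_n|\le Cr^j|Y_n|^2+o(1).\tag{4.18}$$
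Hence $\pi_jY_n\to\xi$ in $L^1_{\rm loc}$ and weakly in $L^2_{\rm loc}$.

*Step 3: lower bound.* Call a pair $a<b$ *regular* if $a$ and $b$ are not atoms of $\mu$, if $\zeta_n\to\xi$ at both points, and if $Y_n(a)\to A$ and $Y_n(b)\to B$ along some further subsequence. By Fatou's lemma, almost every pair is regular. By (4.18), $\pi_jA=\xi(a)$ and $\pi_jB=\xi(b)$.

On the corresponding time interval, (A1) shows that the uncontrolled trajectory moves by $r^j(b-a)(v+o(1))$. By (4.2) and (4.17), the driftless trajectory therefore ends at a point with
$$Pz=r^j\big(B-A-(b-a)Pv+o(1)\big).$$
Lemma 4.3 gives
$$N\big(\xi(b)-\xi(a)-(b-a)w\big)\le\nu((a,b]).$$
Approximation from the right extends this to all $a<b$. Thus $\xi$ is a path, and
$$\mu((a,b])\ge\int_a^b|\xi|^2+\lambda\nu((a,b])\ge\mathcal J(\xi;a,b).\tag{4.19}$$

*Step 4: upper bound.* Fix a regular pair, a path $\tilde\xi$, and a partition $a=s_0<\dots<s_p=b$. By Lemma 4.3 and (4.2), a state of size $o(r^{j-1})$ can be moved in one unit of original time so that $r^{-j}P\tilde y$ changes by $\eta+o(1)$, for any given $\eta\in H_j$. This takes effort $r(N(\pi_j\eta)+o(1))$ and amplitude $O(r)$. Its tracking cost in $J_j$ is $O(r^2)$.

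Start from the optimal state at rescaled time $a$. At each $s_l$, move $r^{-j}P\tilde y$ to $\tilde\xi(s_l)+o(1)$, and use the zero control in between. At the end, move on to $B+o(1)$. Then match $Py_T$ exactly by Lemma 4.2, with effort $o(r)$. The three operations at $b$ occupy the last three units of original time. By (4.1) and (4.3), the state has size $o(r^{j-1})$ before each operation, as required.

The result is a competitor at level $j$. Its tracking cost divided by $r$ tends to
$$\sum_{l=1}^p\int_{s_{l-1}}^{s_l}\big|\tilde\xi(s_{l-1})+(s-s_{l-1})Pv\big|^2ds,$$
and this tends to $\int_a^b|\tilde\xi|^2$ as the mesh tends to zero. Its effort divided by $r$ is asymptotically at most
$$\mathcal V(\tilde\xi;a,b)+N(\tilde\xi(a)-\xi(a))+N(\xi(b)-\tilde\xi(b)).$$
By (b), $\mu((a,b])$ is at most the right side of (4.16). This extends to all $a<b$ by approximation from the right, with $\tilde\xi$ continued with slope $w$.

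Together with (4.19), this proves (4.16). The choice $\tilde\xi=\xi$ forces equality throughout (4.19). Hence $\nu((a,b])=\mathcal V(\xi;a,b)$ and $|Y_n|^2ds\rightharpoonup|\xi|^2ds$. Since $\langle Y_n,\xi\rangle=\langle\pi_jY_n,\xi\rangle$, strong convergence follows from Step 2. The bound on $\mathcal J(\xi;a,a+1)$ follows from (4.15). ∎

### 4.5. Proof of Theorem 3.2

*(i)* Let $\xi$ be a limit from Proposition 4.8 and let $L$ be large. Choose $\tilde\xi$ with $\mathcal J(\tilde\xi;0,L)\le\mathcal E(L)+1\le CL$. Within $\sqrt L$ of each end of $[0,L]$ there is a point where $|\tilde\xi|^2\le C\sqrt L$. Apply (4.16) between these two points, and use the local cost bound outside. This gives
$$\mathcal E(L)\le\mathcal J(\xi;0,L)\le\mathcal E(L)+C\sqrt L.$$
So $\mathcal J(\xi;0,L)/L\to\Lambda$ as $L\to\infty$, uniformly in $\xi$.

The same path is a candidate for the limit problem with any other penalty $\lambda'$. Hence
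$$(\lambda'-\lambda)\frac{\mathcal V(\xi;0,L)}L\ge\Lambda(\lambda')-\Lambda(\lambda)-o(1)\qquad(L\to\infty).$$
Let $\lambda'\to\lambda$ from both sides and use Lemma 4.7. Uniformly in $\xi$, we obtain
$$\frac{\lambda\mathcal V(\xi;0,L)}L\to\alpha\Lambda,\qquad\frac1L\int_0^L|\xi|^2\to(1-\alpha)\Lambda.\tag{4.20}$$

Suppose first that $b<1$. Given $\varepsilon>0$, fix $L$ large. Then, for all large $T$ and all $t\in[aT,bT]$,
$$\Big|\frac{\lambda F(u_T;t,t+L\tau(t))}{L\,r(t)}-\alpha\Lambda\Big|\le\varepsilon.$$
Indeed, a sequence of exceptions would have a limit contradicting (4.20), since atoms at the two ends contribute only $O(1/L)$. The same argument applies to the tracking term. Now
$$\int_t^{t+L\tau(t)}s^{-\alpha\gamma}ds=L\,r(t)(1+o(1)).$$
Summing over consecutive windows proves both formulas, because the leftover piece is negligible by (4.15). Estimate (4.15) also allows us to let $b\uparrow1$.

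The effort on each $[aT,T]$ is eventually positive, so $T^*/T\to1$. A one-sided control would then have effort of order $T$ on $[T/2,T]$, which contradicts the first formula.

If $j=1$, the path $\xi=0$ gives $\Lambda\le\lambda N(w)$. A bounded limit path has $\mathcal V(\xi;0,L)\ge LN(w)-C$, which gives equality.

*(ii)* Choose $t_1\in[aT/2,aT]$ with $|y_T(t_1)|\le T^{-1/2}$, as in Lemma 4.6. Let $\bar y_T$ be the uncontrolled trajectory from $y_T(t_1)$. By (4.3), (4.5) and (4.7),
$$|Q_j(\chi(y_T)-\chi(\bar y_T))|\le C\,Tr_j^{2j}\,T^{-1/2}=o(Tr_j^{3j-1})=o(T^{1-\gamma}).$$
Removing $\chi$ adds $O(|y_T|^2+|\bar y_T|^2)$. The mean of this term is $O(1/T)=o(T^{1-\gamma})$.

*(iii)* Here $j=k$ and $\alpha\gamma<1$. By (i), the cost on $[aT,T]$ is $(\Lambda+o(1))\int_{aT}^Tt^{-\alpha\gamma}dt$. To bound the cost on $[0,aT]$, reach $0$ at a fixed late time. Then apply Lemma 4.4 on consecutive intervals $[t,t']$ with $2\le t'/t\le4$, taking $t'$ as the horizon. End the last interval at $y_T(aT)$, which tends to $0$. By optimality, the cost of $u_T$ on $[0,aT]$ is at most $C+C(aT)^{1-\alpha\gamma}$, with $C$ independent of $a$. Let $T\to\infty$ and then $a\to0$. ∎

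### 4.6. Proof of Theorem 3.3

The convergence follows from Proposition 4.8 and (4.14). Since $\xi$ is bounded and $w\ne0$, there is $L_0$ such that $\sum|[\xi]|\ge1$ on every interval of length $L_0$. On such an interval $\sum|[\xi]|^{1/j}\le C$. As $j\ge2$, the largest jump there is bounded below.

Now let $\dim E_j=1$. Identify $E_j$ with $\mathbb R$ so that $w>0$. Then $N(x)=\kappa|x|^{1/j}$. A centred sawtooth of height $x$ has mean cost
$$g(x)=\frac{x^2}{12}+\lambda\kappa w\,x^{1/j-1}.$$
The unique minimiser of $g$ is $h$, and
$$\Lambda_0:=g(h)=\frac{3j-1}{12(j-1)}h^2>\frac{h^2}4.$$

Let $\Psi$ be a primitive of $w^{-1}(\Lambda_0-x^2)_+$. It is bounded and nondecreasing. By (4.14), every path satisfies
$$\mathcal J(\xi;a,b)=\Lambda_0(b-a)+\Psi(\xi(a))-\Psi(\xi(b))+\mathcal D(a,b),\tag{4.21}$$
where
$$\mathcal D(a,b)=\int_a^b(\xi^2-\Lambda_0)_+\,ds+\sum_{a<s\le b}\Big(\lambda N([\xi](s))+\Psi(\xi(s))-\Psi(\xi(s-))\Big).$$

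Each upward jump contributes a positive term to $\mathcal D$. A downward jump of size $x$ lowers $\Psi$ most when it is centred at $0$. For $x\le2\sqrt{\Lambda_0}$, its term is therefore at least $x(g(x)-\Lambda_0)/w$. For larger $x$ the term is positive, since $N$ keeps increasing and the largest possible drop in $\Psi$ does not. Thus $\mathcal D\ge0$, and the only nonzero jump with a zero term goes from $h/2$ to $-h/2$. In particular (4.21) gives $\Lambda\ge\Lambda_0$, and the sawtooth of height $h$ gives equality.

Return to the limit path $\xi$, and take a long interval $[a,b]$. Let $p$ be an integer nearest to $w(b-a)/h$, and put $h_p=w(b-a)/p=h+O(1/p)$. The centred sawtooth with $p$ teeth of height $h_p$, starting and ending at $-h_p/2$, costs
$$(b-a)g(h_p)=\Lambda_0(b-a)+O(1/p),$$
because $g'(h)=0$. By (4.16) and (4.21),
$$\mathcal D(a,b)\le\Psi(\xi(b))-\Psi(\xi(a))+\lambda N\big(\xi(a)+\tfrac{h_p}2\big)+\lambda N\big(\xi(b)+\tfrac{h_p}2\big)+O(1/p).\tag{4.22}$$

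The right side is bounded, so $\mathcal D(-\infty,\infty)<\infty$. The terms belonging to jumps of size at least $c$ therefore tend to zero as $s\to\pm\infty$. By compactness, these jumps converge to the jump from $h/2$ to $-h/2$. Let $a\to-\infty$ and $b\to\infty$ along their times. The right side of (4.22) tends to zero, so $\mathcal D(-\infty,\infty)=0$.

Every jump of $\xi$ thus goes from $h/2$ to $-h/2$. Jumps occur in every interval of length $L_0$, and $\xi$ has slope $w$ between them. Hence $\xi$ is the stated sawtooth. ∎

## 5. Examples

For $\gamma>0$, take the sigmoid
$$\sigma(s)=\gamma\int_{-\infty}^s(1+x^2)^{-(\gamma+1)/2}dx,\qquad\tilde\sigma=\frac{\sigma-\sigma(0)}\gamma.$$
It satisfies the conditions of Remark 2.1, and for $\gamma=1$ it is $\arctan+\pi/2$. For $d\ge3$, consider the two-input SA-NODE
$$\dot y=\sigma(-t-t_0)\,v+u_1\Big(e_1+\sum_{l=2}^{d-1}\tilde\sigma(y_l)\,e_{l+1}\Big)+u_2e_2,\qquad v=(1,0,1,\dots,1),$$
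with $y(0)=0$. If the bias $t_0$ is large, Lemma 4.2, applied in the time variable $t+t_0$, returns the state to $0$ at every integer time. So (A3) holds.

The coordinates $y$ are privileged, and the nilpotent approximation is the chained system obtained by replacing $\tilde\sigma(y_l)$ with $y_l$. Thus $k=d-1$, $E_1=\operatorname{span}(e_1,e_2)$, and $E_l=\mathbb Re_{l+1}$ for $2\le l\le k$. The vector $v$ has a unit component in every layer.

For $j=1$ we have $N(w)=1$. For $j=2$, $N(\xi)$ is the least $\ell^1$ length of a closed planar curve with $|\oint y_2\,dy_1|=|\xi|$. If the two coordinates have variations $L_1$ and $L_2$, this integral is at most $L_1L_2/4\le(L_1+L_2)^2/16$. Squares give equality, so $\kappa=4$ and $h=(12\lambda)^{2/5}$.

**Four states.** For $d=4$, the theorems give four regimes.

| Tail exponent | Behaviour at times comparable to $T$ | Order of the effort on $[T/2,T]$ |
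|---|---|---|
| $0<\gamma<8/5$ | sawtooth in $y_4$ | $T^{1-3\gamma/4}$ |
| $8/5<\gamma<5/3$ | sawtooth in $y_3$, while $y_4$ drifts | $T^{1-4\gamma/5}$ |
| $5/3<\gamma<2$ | $y_1,y_2$ regulated, while $y_3,y_4$ drift | $T^{1-\gamma}$ |
| $\gamma>2$ | control switched off | exactly $0$ for large $T$ |

The exponent is discontinuous in $\gamma$. It drops from $-1/5$ to $-7/25$ at $\gamma=8/5$, and from $-1/3$ to $-2/3$ at $\gamma=5/3$.

**The arctangent network.** For $d=3$ and $\gamma=1$,
$$V_T\sim\frac{25}{12}\,(12\lambda)^{4/5}\,T^{1/5}.$$
Asymptotically, four fifths of this cost is control penalty. Near a time $t$ with $t/T$ in a compact subset of $(0,1)$, the bursts have effort $4(12\lambda/t)^{1/5}$ and are $(12\lambda)^{2/5}t^{3/5}$ apart, to leading order.
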